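# How Far Can Minimax Q-learning Be Over-Relaxed? An Asymptotically Sharp Threshold under I.I.D. Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Successive over-relaxation (SOR) minimax Q-learning has a relaxation parameter $w\ge1$, and its convergence guarantees rest on a max-norm contraction. Over all zero-sum Markov games with horizon $H=1/(1-\gamma)$, this contraction holds only for $w<1+1/(2H-1)$. We determine how far the range can be extended for the tabular algorithm, with i.i.d. sampling from an arbitrary full-support law and one Robbins–Monro step size common to all entries. As $H\to\infty$, the threshold is
$$w=1+(1+o(1))\,\frac{\pi}{\sqrt{3e\,H\log H}}.$$
Below it, the iterates converge almost surely in every finite game, with mean-square error $O(1/k)$ for suitable step sizes. For every $w$ above it, we construct a finite game and a sampling law for which, from the zero table and with small enough steps, the iterates fail to converge with probability arbitrarily close to one.

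**Keywords:** Reinforcement Learning · Two-Player Zero-Sum Game · Successive Over-Relaxation · Limit Cycle

## 1 Introduction

Two-player zero-sum Markov games model sequential decisions made against an opponent [2]. When the model is unknown, their value can be learned by minimax Q-learning [3], which is slow if the discount factor $\gamma$ is close to one.

Successive over-relaxation was introduced to accelerate value iteration [4], and was later carried over to Q-learning [5] and minimax Q-learning [6]. It lowers the contraction factor from $\gamma$ to $1-w+w\gamma$, provided that $w$ is at most a number $w^*$ determined by the self-loop probabilities. A single action pair without a self-loop forces $w^*=1$. Gautam, Mandal and Bhatnagar [1] recently proposed a deep version, stated an $O(\epsilon^{-2})$ sample bound under a contraction assumption, and treated $w$ as a tuning parameter in experiments. This raises the question of how large $w$ may be when nothing is known about the game.

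In this paper, we answer the question for the recursion analysed in [1], with one-hot features, i.i.d. sampling and a long horizon $H=1/(1-\gamma)$. Put
$$\varepsilon_H=\frac{\pi}{\sqrt{3eH\log H}}.$$
Our contributions are the following.

1. For fixed $\theta<1$ and large $H$, we prove convergence in every finite game whenever $1\le w\le1+\theta\varepsilon_H$. Suitable step sizes give an $O(\epsilon^{-2})$ sample bound, with a game-dependent constant. This range of $w-1$ is wider than the contraction range by a factor of order $\sqrt{H/\log H}$.
2. For fixed $\theta>1$, large $H$ and every $w\ge1+\theta\varepsilon_H$, we construct a game and a sampling law on which the algorithm, with small steps, oscillates forever with high probability. Thus the constant in $\varepsilon_H$ cannot be improved.
3. For games with $w^*\ge\bar w$, the threshold is $\bar w\,(1+(1+o(1))\varepsilon_{H/\bar w})$ as $H/\bar w\to\infty$.

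## 2 Related Works

The closest results are those of [6] and [1]. The former proves almost sure convergence for $w\le w^*$, including for asynchronous updates. The latter assumes a contraction. Its appendix derives the factor $1-w+w\gamma$ without using self-loops, but the triangle inequality there has $1-w$ in place of $|1-w|$. The corrected factor $w\gamma+w-1$ is below one exactly when $w<2/(1+\gamma)=1+1/(2H-1)$. This is the analogue of the classical bound for chaotic relaxation [9]. The algorithm of [7] estimates $w^*$ online and does not go beyond it.

The SOR target also appears in Baird's advantage learning [8]. Saha et al. [11] prove convergence of a different advantage-based method by restoring a contraction. Antrobius and Zhang [10] show that a common step size and unequal visit frequencies can make the linear mean dynamics of differential TD learning unstable. Our example uses the same two features in a discounted, nonlinear problem. We know of no earlier threshold for the present setting.

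We borrow several tools: the ODE method [12], maximization of a Hölder quotient in the spirit of Ishii and Lions [13], the peaking function of Ivakhno, Kadets and Werner [14], Myshkis' criterion for delay equations [15], the min–max representation of monotone maps [16], Kantorovich–Rubinstein duality [17], and Godunov's monotone flux formula.

## 3 Background

A game has a finite state set $\mathcal S$ and finite action sets, which may depend on the state. We write $i=(s,a,o)$ for a state with an action $a$ of the maximizer and an action $o$ of the minimizer, and put $s(i)=s$. The reward is $R_i$, the transition law is $P_i$, and
$$w^*=\min_i\,(1-\gamma P_i(s(i)))^{-1}.$$
Throughout, $\|\cdot\|$ is the max-norm.

For a table $Q$, let $\operatorname{val}_sQ$ be the value of the matrix game $Q(s,\cdot,\cdot)$. It satisfies
$$\operatorname{val}_sQ-\operatorname{val}_sQ'\le\max_{s(i)=s}(Q_i-Q_i').\tag{1}$$
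The SOR operator is
$$(\mathcal TQ)_i=w\,(R_i+\gamma P_i\operatorname{val}Q)-(w-1)\operatorname{val}_{s(i)}Q.$$
Let $V^*$ be the value of the game. The table $Q_i^*=w(R_i+\gamma P_iV^*)-(w-1)V^*_{s(i)}$ is a fixed point of $\mathcal T$, and $\operatorname{val}Q^*=V^*$. We write
$$L=\log H,\qquad \varepsilon=1-1/w,\qquad \lambda_0=\sqrt{L/H}.$$

## 4 THE ALGORITHM

At iteration $k$, the algorithm draws a triple $i=i_k$ and a state $s'\sim P_i$. It changes only the entry $i$:
$$Q_{k+1,i}=Q_{k,i}+\alpha_k\big(w(R_i+\gamma\operatorname{val}_{s'}Q_k)-(w-1)\operatorname{val}_{s(i)}Q_k-Q_{k,i}\big).\tag{2}$$

**Assumption 1.** The samples are i.i.d., and $\nu_i=\mathbb P(i_k=i)>0$ for every $i$.

**Assumption 2.** The steps $\alpha_k\in(0,1]$ are deterministic, $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$.

Recursion (2) is a stochastic approximation with martingale-difference noise bounded by $C(1+\|Q_k\|)$. Its mean dynamics are
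$$\lambda_i\dot Q_i=(\mathcal TQ)_i-Q_i,\qquad\lambda_i=1/\nu_i.\tag{3}$$
We call $\lambda_i$ the *memory* of entry $i$. Multiplying all memories by a constant only changes the unit of time.

Let $\tau$ be exponential with mean one, and put $G_\lambda f(t)=\mathbb Ef(t-\lambda\tau)$. For bounded $f$, this is the only solution of $\lambda\dot q=f-q$ that is bounded in the past. For an ordered pair of times $(x,y)$, write $[f]=f(x)-f(y)$. Both of our theorems come from the identity
$$[G_\lambda(w\gamma u-(w-1)v)]-[v]=w\big(\gamma[G_\lambda u]+\varepsilon[v-G_\lambda v]-[v]\big).\tag{4}$$
Here $v$ stands for the value of a state and $u$ for the value of a successor. By (1), some entry must make the left side nonnegative. An oscillation therefore loses amplitude through discounting and averaging, and can regain it only through the term $\varepsilon[v-G_\lambda v]$.

## 5 Finite-Time Convergence Analysis

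The lemmas of this section and the next are proved in the Appendix.

**Theorem 1.** *For each $\theta\in(0,1)$ there is $H_\theta$ such that the following holds for $H\ge H_\theta$ and $1\le w\le1+\theta\varepsilon_H$. Under Assumptions 1 and 2, in every finite game and from every $Q_0$, we have $Q_k\to Q^*$ almost surely. If $\alpha_k=c/(k+k_0)$ with $c$ large enough, then $\mathbb E\|Q_k-Q^*\|^2=O(1/k)$. The required $c$ and the implied constant may depend on the instance.*

*Proof.* The main step is a Liouville property.

**Lemma 1.** *Let $H$ and $w$ be as in Theorem 1, and let $V:(-\infty,0]\to\mathbb R^{\mathcal S}$ be bounded and Lipschitz. Suppose that for every $s$ and every pair of times there are $s'$ and $\lambda>0$ with*
$$[V_s]\le\gamma[G_\lambda V_{s'}]+\varepsilon[V_s-G_\lambda V_s].\tag{5}$$
*Then $V$ is constant.*

A compactness argument turns this into stability.

**Lemma 2.** *For the same $H$ and $w$, and any game and sampling law, there are $C,c'>0$ such that every solution of (3) satisfies $\|Q(t)-Q^*\|\le Ce^{-c't}\|Q(0)-Q^*\|$.*

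Choose $T$ with $Ce^{-c'T}\le1/4$. Split the iterations into consecutive minimal blocks whose steps sum to at least $T$. Let block $n$ start at iteration $k_n$, let $\sigma_n^2$ be its sum of squared steps, and let $\mathcal E_n^2=\mathbb E\|Q_{k_n}-Q^*\|^2$.

Compare the iterates in block $n$ with the solution of (3) started at $Q_{k_n}$. By Doob's and Gronwall's inequalities, their maximal distance has $L^2$ norm at most $C'(1+\mathcal E_n)\sigma_n$. Hence
$$\mathcal E_{n+1}\le\tfrac12\mathcal E_n+C'\sigma_n$$
for large $n$, and the maximal error in block $n$ has $L^2$ norm $O(\mathcal E_n+\sigma_n)$. Since $\sum\sigma_n^2<\infty$, these norms are square summable, which gives almost sure convergence.

If $\alpha_k=c/(k+k_0)$ with $c\ge T$, then $\sigma_n=O(k_n^{-1/2})$ and $(k_{n+1}/k_n)^{1/2}\to e^{T/(2c)}<2$. The recursion then gives $\mathcal E_n=O(k_n^{-1/2})$. ∎

## 6 THE COUNTEREXAMPLE

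**Theorem 2.** *For each $\theta>1$ there is $H_\theta$ such that the following holds for $H\ge H_\theta$ and every $w\ge1+\theta\varepsilon_H$. There are a finite game with rewards in $[-1,1]$, a state $s$, and a sampling law satisfying Assumption 1 with this property. Let $\delta>0$ and $Q_0=0$, and let the steps satisfy Assumption 2 with $\sum\alpha_k^2$ small enough. Then, with probability at least $1-\delta$, the iterates are bounded and $\operatorname{val}_sQ_k$ does not converge.*

*Proof.* We design periodic value trajectories, make them attracting, and then realize them in a game.

Choose $\kappa>2/e$ and $\delta_0\in(0,1)$ with
$$4\theta^2/(e\kappa)>2+\delta_0,\tag{6}$$
and put $\gamma_1=1-(1+\delta_0)/H$. Asymptotics in $H$ are uniform in $w$. The small parameters $\eta,\zeta,\ell$ below are chosen after $H$ and $w$, in that order.

**Step 1: a metric on time.** Let $Z=1$ on $(-\infty,0]$, and let $Z'(u)=-\kappa Z(u-\frac12)$ for $u>0$. Myshkis' criterion [15] states that every solution of $Z'(u)=-\kappa Z(u-d)$ has arbitrarily large zeros if $\kappa d>1/e$. So $Z$ has a first zero $u_*$, and this zero is simple. Define
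$$M(0)=0,\qquad M'=\sqrt{Z\big(\log(1+M)/L\big)}.$$
The function $M$ reaches $H^{u_*}-1$ in finite time, and we keep it constant afterwards. It is concave and $C^1$, with $M'(0)=1$. Before it becomes constant,
$$-M''=\frac{\kappa\,p(M)^2}{2L(1+M)},\qquad p(m)^2:=Z\Big(\frac{\log(1+m)}L-\frac12\Big).\tag{7}$$
Note that $0<Z(u_*-\frac12)\le p^2\le1$.

Let $\Delta=H^{-3/4}$ and $\mathbb T=\mathbb R/N\Delta\mathbb Z$, where the integer $N$ is so large that $M$ is constant beyond $N\Delta/4$. Give $\mathbb T$ the metric $\rho(x,y)=M(\operatorname{dist}(x,y))$.

A *signal* is a real function on $\mathbb T$. A pair $(x,y)$ is *active* for a signal $v$ if $[v]>\gamma_1\rho(x,y)$. A signal with no active pair is *passive*.

**Step 2: distant pairs.**

**Lemma 3.** *For large $H$ and $\operatorname{dist}(x,y)\ge\Delta$, there is a signal $v$, 1-Lipschitz for $\rho$, with $\gamma(v(x)-v(y))>\gamma_1\rho(x,y)$ and the following property. For each pair in the closure of its active set, there are $\lambda>0$ and a passive $u$ with*
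$$[v]<[G_\lambda(w\gamma u-(w-1)v)].\tag{8}$$

Both inequalities are strict. By compactness, finitely many signals $v$ serve all pairs at distance at least $\Delta$, and finitely many $(u,\lambda)$ serve each $v$. We call each chosen triple $(v,u,\lambda)$ a *link*, with *owner* $v$, *source* $u$ and memory $\lambda$.

**Step 3: a clock for nearby pairs.** Cell $n$ is the interval $[n\Delta,(n+1)\Delta]$. Let $\chi$ be a continuous signal with slope

- $\gamma^{-2}$ on cell $0$ and $\gamma^{-1}$ on cell $1$;
- $-(\gamma^{-1}+\gamma^{-2})/3$ on cells $-4,-3,-2$;
- $0$ on all other cells.

Put $\Lambda=\lceil H^{1/8}\rceil\Delta$ and $\sigma=\gamma_1M(2\Lambda)/(2\Lambda)$. By (7), $\sigma=1-o(\varepsilon_H)$. The tent
$$u_0(x)=\sigma\max\{0,\,2\Lambda-\operatorname{dist}(x,\Lambda)\}$$
is passive because $M$ is concave. For each $n$ modulo $N$ and each sign, add a *clock link* $(n,\pm)$. Its owner is $v_n^\pm=\pm\chi(\cdot-n\Delta)$, its source is $\pm u_0(\cdot-n\Delta)$, and its memory is $20\Delta$.

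Index all owners and sources as $(v_s)_{s\in\mathcal S}$. Link $j$ has owner $s(j)$, source $s'(j)$ and memory $\lambda_j$. Two points at distance at most $\Delta$ lie in two consecutive cells, where some clock signal has slope at least $1/\gamma$ in the required direction. Together with Step 2, this gives
$$\gamma\max_s[v_s]>\gamma_1\rho(x,y)\qquad\text{for all }x\ne y.\tag{9}$$

Let $0<\eta<1-\gamma$. Let $\phi(t)$ cross cell $n$ at constant speed during $[n\Delta,(n+1-\eta)\Delta]$ and then rest until $(n+1)\Delta$. Define
$$q_j=G_{\lambda_j}\big((w\gamma v_{s'(j)}-(w-1)v_{s(j)})\circ\phi\big).$$
As $\eta\to0$, both $q_j$ and $\dot q_j$ converge uniformly to their versions with $\phi(t)=t$.

The clock coordinates have the form $q_n^\pm(t)=\pm\bar q(t-n\Delta)$. The oscillation of $\chi$ is at most $2.1\Delta$, so $|(G_{20\Delta}\chi)'|\le0.11$. For $\eta=0$ and $|t|\le10\Delta$, it follows that
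$$\bar q'(t)\ge w(1-o(\varepsilon_H))-0.11(w-1)\ge1+(w-1)/2.$$
Hence, for small $\eta$,
$$\bar q'\ge\gamma^{-3}\quad\text{on }[-10\Delta,10\Delta].\tag{10}$$

We claim that, for small $\eta$, every state $s$ and every pair of times with $\phi(t)\ne\phi(t')$ in $\mathbb T$ satisfy
$$[v_s\circ\phi]<\max\Big\{\gamma\max_{s'}[v_{s'}\circ\phi],\ \max_{s(j)=s}[q_j]\Big\}.\tag{11}$$
If $(\phi(t),\phi(t'))$ is not active for $v_s$, this follows from (9). For an active pair of a signal from Step 2, it follows from (8), whose margin is uniform by compactness. An active pair of $\chi$ satisfies $-7\Delta\le y<x\le5\Delta$, so (10) gives
$$[\chi\circ\phi]\le\frac{t-t'}{\gamma^2(1-\eta)}<[\bar q].$$
The other clock signals follow by translation and change of sign.

**Step 4: an attracting cycle.** The map $q$ is injective on $\mathbb T$. For two times in one rest interval, this follows from (10). For other pairs, apply (11) to the state with the largest increment, which is positive by (9). Let $\Gamma=q(\mathbb T)$.

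Let $\psi:\mathbb R\to[0,\Delta]$ be the nondecreasing function with $\psi(\bar q(t))=\phi(t)$ for $t\in[-\eta\Delta,\Delta]$. By (10), it is $\gamma^2$-Lipschitz. Put $I_n=[(n-\frac23\eta)\Delta,(n+1-\frac13\eta)\Delta]$. For a vector $Y=(Y_j)$ near $q(I_n)$, define two phases
$$\phi^\pm(Y)=n\Delta+\psi(\pm Y_n^\pm).$$
Near $q(I_n\cap I_{n+1})$, both definitions give $(n+1)\Delta$. The phases are thus well defined on a small neighbourhood $\mathcal U$ of $\Gamma$, and they always lie in a common cell. Set
$$F_s(Y)=\begin{cases}\max_{[\phi^-,\phi^+]}v_s&\text{if }\phi^-\le\phi^+,\\ \min_{[\phi^+,\phi^-]}v_s&\text{if }\phi^+\le\phi^-.\end{cases}$$
This equals $v_s(\phi^+)$ where $v_s$ is nondecreasing and $v_s(\phi^-)$ where it is nonincreasing. Since $F_s(q(t))=v_s(\phi(t))$, the curve $q$ is a periodic solution of
$$\lambda_j\dot Y_j=w\gamma F_{s'(j)}(Y)-(w-1)F_{s(j)}(Y)-Y_j.\tag{12}$$

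**Lemma 4.** *If $\mathcal U$ is small enough, then for all $s$ and all $Y,Y'\in\mathcal U$,*
$$F_s(Y)-F_s(Y')\le\max\Big\{\gamma\max_{s'}\big(F_{s'}(Y)-F_{s'}(Y')\big),\ \max_{s(j)=s}(Y_j-Y_j')\Big\}.$$
*In particular, $F$ is nonexpansive.*

**Lemma 5.** *For large $H$, the orbit $\Gamma$ is asymptotically stable for (12).*

**Step 5: the game.** For each ordered pair $(s,s')$, add a *fast link* with owner $s$, source $s'$ and memory $\zeta$. Extend $Y\in\mathcal U$ to a vector $\hat Y$ whose fast coordinates are $w\gamma F_{s'}(Y)-(w-1)F_s(Y)$. With fast links included, Lemma 4 gives
$$F_s(Y)-F_s(Y')\le\max_{s(j)=s}(\hat Y_j-\hat Y_j').$$
Let $\mathcal O\subset\mathcal U$ be a finite $\zeta$-net, and put
$$r_{o,j}=F_{s(j)}(o)-\hat o_j,\qquad f_s(X)=\min_{o\in\mathcal O}\max_{s(j)=s}(X_j+r_{o,j}).$$
Then $F_s(Y)\le f_s(\hat Y)\le F_s(Y)+C\zeta$ on $\mathcal U$, with $C$ independent of $\zeta$.

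At state $s$, the minimizer chooses $o\in\mathcal O$. The maximizer chooses a map $a$ from $\mathcal O$ to the links owned by $s$. With $j=a(o)$, the triple $i=(s,a,o)$ pays $r_{o,j}/w$, moves to $s'(j)$, and has memory $\lambda_i=\lambda_j$. The sampling probabilities are proportional to the reciprocals of the memories.

If $Q_i=X_j+r_{o,j}$ for all triples, then choosing a best link for each $o$ is a dominant action, so $\operatorname{val}_sQ=f_s(X)$. Let $Q^\circ$ be this table for $X=\widehat{q(0)}$.

**Lemma 6.** *Let $\zeta$ be small enough. Suppose that a path satisfies*
$$Q_i(t)=Q_i^\circ+W_i(t)+\lambda_i^{-1}\int_0^t\big((\mathcal TQ)_i-Q_i+\omega_i\big)\,dt'$$
*on $[0,T)$, with $\|W\|,\|\omega\|\le\zeta$. Then it stays in a bounded set that depends on neither the path nor $T$. If $T=\infty$, the value of the state with signal $v_0^+$ does not converge.*

**Step 6: the zero table and the noise.** Add four states $A^\pm,B^\pm$, each with one action pair and memory $\ell$. State $B^\pm$ is absorbing and pays $\mp(1-\gamma)K$. State $A^\pm$ pays $\pm\gamma K$ and moves to $B^\pm$. These four coordinates form a stable linear system. Started at zero, it satisfies
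$$\ell\dot V_{A^\pm}=w\big(\pm\gamma Ke^{-wt/(H\ell)}-V_{A^\pm}\big).$$
We can therefore choose $K$ so that $V_{A^\pm}(t)=\pm\ell^{-2}g(t/\ell)$, where $g$ is an exponentially decaying probability density independent of $\ell$.

Redirect each old triple $i$, with probability $\ell\lambda_i|Q_i^\circ|/(w\gamma)$, to $A^+$ or $A^-$ according to the sign of $Q_i^\circ$. This adds to $\dot Q_i$ the pulse $Q_i^\circ\ell^{-1}g(t/\ell)$, and a term that is $O(\ell)$ while the old coordinates stay bounded. Fix $\ell$ small and put $t_1=\sqrt\ell$. The solution of (3) from zero then has its old coordinates within $\zeta/4$ of $Q^\circ$ at time $t_1$, and $|V_{A^\pm}|\le1/2$ afterwards.

Stop the algorithm when it leaves a box chosen as follows. In the old coordinates, the box contains, with margin one, this initial path and the set from Lemma 6; this part can be taken independent of $\ell$. In the new coordinates, it contains their entire mean path with margin one.

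Until the stopping time, the piecewise constant interpolation of (2) satisfies the integral form of (3), with an error equal to a martingale plus $O(\max\alpha_k)$. Fix $\zeta'>0$. By Doob's inequality, if $\sum\alpha_k^2$ is small enough, then with probability at least $1-\delta$ this error never exceeds $\zeta'$.

Work on this event, with $\zeta'$ small. By Gronwall's inequality, the old coordinates are within $\zeta/2$ of $Q^\circ$ at time $t_1$. By linear stability, the new coordinates stay within $1/2$ of their mean path. After $t_1$, the redirection thus contributes only $\omega=O(\ell)$, and Lemma 6 applies. The box is never left, and the value does not converge.

Finally, multiplying all rewards by a positive constant multiplies all iterates by that constant, so the rewards can be placed in $[-1,1]$. ∎

**Remark 1.** Theorem 2 covers the schedule $c/(k+k_0)$ used in [1] once $k_0$ is large. Since the iterates are bounded, projection onto a sufficiently large ball does not restore convergence.

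**Remark 2 (self-loops).** Fix $1\le\bar w<H$, and define
$$\bar\gamma=1-\bar w/H,\qquad\bar R=\bar wR,\qquad\bar\gamma\bar P_i=\bar w\gamma P_i-(\bar w-1)\mathbf 1_{s(i)}.$$
This transformation, used in [6], is a bijection from the games with $w^*\ge\bar w$ onto all games with discount $\bar\gamma$. It leaves $\mathcal T$ unchanged when $w$ is replaced by $w/\bar w$. Our proofs use only $\mathcal T$ and the bound on the noise. So, on this class and for $H/\bar w\ge H_\theta$, Theorem 1 holds for $\bar w\le w\le\bar w(1+\theta\varepsilon_{H/\bar w})$ with $\theta<1$. Theorem 2 holds for $w\ge\bar w(1+\theta\varepsilon_{H/\bar w})$ with $\theta>1$.

## 7 CONCLUSIONS

For tabular SOR minimax Q-learning with i.i.d. sampling and a common step size, the largest over-relaxation $w-1$ that is safe for all games and sampling laws is asymptotic to $\pi/\sqrt{3eH\log H}$. The result is asymptotic in $H$, and the counterexample is very large and has very unequal visit frequencies. It therefore does not predict behaviour on the benchmarks of [1]. The threshold at a fixed discount factor, and for games of bounded size, remains open.

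## A Appendix

We use one classical fact twice. Among couplings of two mean-one exponentials, $\mathbb E(\tau-\tau')^2$ is largest for the antitone coupling $\tau=-\log U$, $\tau'=-\log(1-U)$, with $U$ uniform on $(0,1)$. The difference is then logistic, with variance $\pi^2/3$.

### A.1 Proof of Lemma 1

Suppose that nonconstant examples exist along a sequence $H\to\infty$. Put $\beta=1-1/L$, and note that
$$\lambda_0^\beta\sim\sqrt e\,\lambda_0,\qquad H\varepsilon_H\lambda_0^\beta\to\pi/\sqrt3.\tag{13}$$
The $\beta$-Hölder seminorm of $V$ is finite and positive. The hypothesis is invariant under rescaling time and amplitude. So we may assume that the seminorm is $1$, and that some state and some *extremal pair* at distance $1$ satisfy $[V_s]\ge1-H^{-2}$.

**(a) Averaging.** Let $f$ be a coordinate of $V$, and let $|x-y|=1$. The Hölder bound gives
$$[f-G_\lambda f]\le2\min(\lambda,1)^\beta.\tag{14}$$
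For $b>2$, let $\Omega_b=\{1/b\le U\le1-1/b\}$. Use the antitone coupling on $\Omega_b$, and put $\tau'=\tau$ elsewhere. Both variables are still exponential. Their difference $\xi$ is symmetric, $|\xi|\le\log b$, and $\mathbb E\xi^2\to\pi^2/3$ as $b\to\infty$. For $\lambda\log b\le1$, the binomial series gives
$$[G_\lambda f]=\mathbb E\big(f(x-\lambda\tau)-f(y-\lambda\tau')\big)\le\mathbb E(1+\lambda\xi)^\beta\le1-\frac{\beta\lambda^2}{2L}\mathbb E\xi^2.\tag{15}$$

Put $g(t)=1-f(x-t)+f(y-t)\ge0$. Telescoping gives $g(t)+g(t+1)\ge2-2^\beta\ge1/L$. For $\lambda\ge1$ we also have $\mathbb Eg(1+\lambda\tau)\le e\,\mathbb Eg(\lambda\tau)$, so $[G_\lambda f]\le1-1/(4L)$. Together with (15) for $b=e$, this gives
$$[G_\lambda f]\le1-c\min(\lambda,1)^2/L\qquad\text{for all }\lambda>0.$$

Now take any pair, at distance $h$. Let $\lambda$ be supplied by (5), and put $z=\min(\lambda/h,1)/\lambda_0$. Scaling the bounds above gives
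$$[V_s]\le h^\beta\Big(1-\frac{1-Cz^\beta+cz^2}{H}\Big),\tag{16}$$
with absolute constants $C,c>0$.

From now on $(x,y)$ is the extremal pair. For this pair, (16) forces $\lambda=z\lambda_0$ with $z\asymp1$. Let $f=V_{s'}$ be the coordinate supplied by (5), and define $g$ from it. By (5) and (14),
$$\mathbb Eg(\lambda\tau)=O(1/H).\tag{17}$$

**(b) A second factor $\gamma$.** Fix $b$. We claim that, uniformly in $r,r'\in[0,\lambda\log b]$,
$$f(x-r)-f(y-r')\le h^\beta\Big(1-\frac{1-o(1)}H\Big),\qquad h=|x-r-y+r'|.\tag{18}$$
Suppose that this fails along a subsequence. By (16), the memory $\mu$ supplied by (5) for $f$ and this pair satisfies $\mu\asymp\lambda_0$.

Put $d=\beta(x-y)(r'-r)$. The Hölder bound and concavity give
$$f(x-r)-f(y-r')\le1+d,\qquad f(x-r'-t)-f(y-r-t)\le1-d.$$
By the definition of $g$, the second inequality is equivalent to
$$f(x-r-t)-f(y-r'-t)\ge1+d-g(r+t)-g(r'+t).$$
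At the pair $(x-r,y-r')$, we therefore have
$$[f-G_\mu f]\le\mathbb E\big(g(r+\mu\tau)+g(r'+\mu\tau)\big).$$

Fix $T$. On $\{\tau\le T\}$, the densities of $r+\mu\tau$ and $r'+\mu\tau$ are at most a constant times that of $\lambda\tau$. By (17), this event contributes $O_T(1/H)=o(\lambda_0)$. Since $g$ has Hölder constant $2$, (13) and (17) also bound the integrand by $C\lambda_0(1+\tau)$. So $\{\tau>T\}$ contributes at most $C\lambda_0(2+T)e^{-T}$.

As $T$ is arbitrary, $[f-G_\mu f]\le o(\lambda_0)$. Then (5) gives $[f]\le\gamma h^\beta+o(1/H)$, which contradicts the failure of (18).

**(c) Conclusion.** Using (18) on $\Omega_b$ in (15), we obtain
$$[G_\lambda f]\le1-\frac{\frac12z^2\,\mathbb E\xi^2+\mathbb P(\Omega_b)-o(1)}{H}.$$
Insert this, (13) and (14) into (5) for the extremal pair:
$$1+\mathbb P(\Omega_b)\le\frac{2\pi\theta}{\sqrt3}z-\frac{z^2}2\mathbb E\xi^2+o(1)\le\frac{2\pi^2\theta^2}{3\,\mathbb E\xi^2}+o(1).$$
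Letting $H\to\infty$ and then $b\to\infty$ gives $2\le2\theta^2$, which is false. ∎

### A.2 Proof of Lemma 2

Put $E=Q-Q^*$ and $V=\operatorname{val}Q-V^*$. By (1) and (3):

1. $\lambda_i\dot E_i=w\gamma P_iV-(w-1)V_{s(i)}-E_i$;
2. $[V_s]\le\max_{s(i)=s}[E_i]$ for every pair of times;
3. $\min_{s(i)=s}E_i\le V_s\le\max_{s(i)=s}E_i$.

These properties are preserved by positive scaling, time shifts and locally uniform limits.

Suppose that $(E,V)$ has them and is bounded on $(-\infty,0]$. Then both functions are Lipschitz, and $E_i=G_{\lambda_i}(w\gamma P_iV-(w-1)V_{s(i)})$. Property 2 and (4) give (5), with $s'$ chosen to maximize $[G_{\lambda_i}V_{s'}]$. By Lemma 1, $V$ is constant. Property 3 now gives $\gamma\min V\le V_s\le\gamma\max V$, so $V=0$ and $E=0$.

It follows that there is $T$ such that every solution satisfies
$$\|E(t)\|\le\tfrac12\max_{[t-T,t]}\|E\|\qquad\text{for }t\ge T.$$
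Otherwise, take violating segments with $T\to\infty$, shift them to end at time zero, and scale them to have maximum one. They are uniformly Lipschitz, so a subsequence converges to a bounded solution on $(-\infty,0]$ with $\|E(0)\|\ge1/2$. This is impossible.

The maxima over consecutive intervals of length $T$ therefore at least halve. Gronwall's inequality bounds the first one by $C\|E(0)\|$. ∎

### A.3 Proof of Lemma 3

Put $h=\operatorname{dist}(x,y)$, $m=M(h)\ge\Delta/2$ and $p=p(m)$. Choose
$$z=\frac{12\theta}{\pi\kappa\sqrt{3e}},\qquad\lambda=\frac{z\lambda_0\sqrt{m(1+m)}}p.$$
Then $\lambda/m\le H^{-1/8+o(1)}$. All estimates below are uniform in $(x,y)$.

**(a) The signal.** Following [14], let $S(t)=\rho(t,x)+\rho(t,y)\ge m$ and $f(t)=m\rho(t,y)/S(t)$. Putting $f(t)-f(t')$ over a common denominator gives
$$|f(t)-f(t')|\le\frac{m\,\rho(t,t')}{\max\{S(t),S(t')\}}.\tag{19}$$
Let $\tilde f$ be $f$ clipped to $[\delta_0m/5,\ m-\delta_0m/5]$, and put $v=\gamma_1f+(1-\gamma_1)\tilde f$. This signal is 1-Lipschitz for $\rho$. It satisfies $v(x)-v(y)\ge m(1-4\delta_0/(5H))$, so $\gamma(v(x)-v(y))>\gamma_1m$.

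**(b) Its active pairs.** By (19), both points of an active pair have $S-m=O(m/H)$.

Fix $c>0$, and suppose that $t$ is at distance at least $r=c\lambda$ from both $x$ and $y$. Concavity gives
$$S(t)-m\ge M(r)+M(h-r)-M(h)\ge r\big(M'(r)-M'(h-r)\big)\ge\frac{c'rm}{L(1+m)}.$$
For the last step, integrate (7) over the interval where $m/3\le M\le2m/3$. This interval lies in $[r,h-r]$ and has length at least $m/3$. The ratio of the last bound to $m/H$ has order $\sqrt{Hm/(L(1+m))}$, which tends to infinity.

So both points of an active pair lie within $o(\lambda)$ of $\{x,y\}$. They cannot be near the same point, because $\tilde f$ is constant there. Since an active pair has $[v]>0$, every pair in the closure of the active set has the form
$$x'=x+o(\lambda),\qquad y'=y+o(\lambda).$$
Brackets now refer to such a pair. Put $m'=\rho(x',y')=(1+o(1))m$, so that $[v]\le m'$.

**(c) The gain.** Since $\lambda L\le(1+m)H^{-1/2+o(1)}$, the definitions of $M$ and $p$ give $M'(\lambda L)\ge(1-o(1))p$. For $0\le t\le\lambda L$, both $v(x)-v(x-t)$ and $v(y-t)-v(y)$ are therefore at least
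$$\gamma_1\frac{mM(t)}{m+2M(t)}\ge(1-o(1))\,pt.$$
For larger $t$, both are nonnegative. Replacing $(x,y)$ by $(x',y')$ costs $o(\lambda)$. Hence $[v-G_\lambda v]\ge(2-o(1))p\lambda$, and
$$\varepsilon[v-G_\lambda v]\ge\Big(\frac{2\pi\theta z}{\sqrt{3e}}-o(1)\Big)\frac mH.\tag{20}$$

**(d) The source.** Kantorovich–Rubinstein duality [17] concerns two laws on a compact metric space. It states that the largest difference of expectations of a 1-Lipschitz function equals the least expected distance under a coupling. It provides a passive $u$ and a coupling of two exponentials with
$$[G_\lambda u]=\gamma_1\,\mathbb E\rho(x'-\lambda\tau,\,y'-\lambda\tau').$$
The function $t\mapsto\rho(x'+t,y')$ is 1-Lipschitz. On $|t|\le\lambda L^2$ it has a Lipschitz derivative, and by (7) its second derivative is at least $-(1+o(1))\kappa p^2/(2L(1+m))$.

Expand it at zero and substitute $t=\lambda(\tau'-\tau)$. The linear term has mean zero, and $\mathbb Et^2\le\lambda^2\pi^2/3$. The remainder on $|t|>\lambda L^2$ has mean $O(\lambda L^2e^{-L^2})=o(m/H)$. Thus
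$$\gamma[G_\lambda u]\ge m'-\Big(2+\delta_0+\frac{\pi^2\kappa z^2}{12}+o(1)\Big)\frac mH.\tag{21}$$
Our choice of $z$ gives
$$\frac{2\pi\theta z}{\sqrt{3e}}-\frac{\pi^2\kappa z^2}{12}=\frac{4\theta^2}{e\kappa}.$$
By (6), the sum of (20) and (21) exceeds $m'\ge[v]$. By (4), this proves (8). ∎

### A.4 Proof of Lemma 4

Here brackets denote differences between $Y$ and $Y'$. By compactness, it suffices to treat $Y$ near $q(t)$ and $Y'$ near $q(t')$ for each fixed $(t,t')$. If $\phi(t)\ne\phi(t')$, use (11) and continuity.

Suppose that $\phi(t)=\phi(t')=x$, and put $D=\max\{[\phi^+],-[\phi^-],0\}$. Near $x$, some clock signal has slope at least $1/\gamma$, another has slope at most $-1/\gamma$, and a third is constant. Hence $\gamma\max_{s'}[F_{s'}]\ge D$.

The function $F_s$ is nondecreasing in $\phi^+$ and nonincreasing in $\phi^-$. If $v_s$ is 1-Lipschitz near $x$, replacing $(\phi^+,\phi^-)$ by $(\phi^++D,\phi^--D)$ raises $F_s$ by at most $D$, because each endpoint of the interval moves at unit speed. So $[F_s]\le D$ for every such signal.

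Up to sign, the only remaining case is $v_s=v_n^+$ with $x$ in cell $n$ or $n+1$. Then $F_s=v_n^+(\phi^+)$, and we may assume that $[\phi^+]>0$.

- Suppose that $t\ne t'$, so both lie in one rest interval. The order $t<t'$ would force $\phi^+(Y)\le x\le\phi^+(Y')$. So $t>t'$, and (10) gives $q_n^+(t)>q_n^+(t')$. By continuity, $[F_s]<[Y_n^+]$.
- Suppose that $t=t'\in I_k$, so all four phases lie in cell $k$. If $k=n$, then $[F_s]=\gamma^{-2}[\phi^+]\le[Y_n^+]$, because $\psi$ is $\gamma^2$-Lipschitz. Otherwise $[F_s]\le\gamma^{-1}[\phi^+]=\gamma[F_{s'}]$, where $v_{s'}=v_k^+$.

Applying the inequality to a state with the largest increment shows that $F$ is nonexpansive. ∎

### A.5 Proof of Lemma 5

By continuous dependence, it suffices to start at time $t_0=-\eta\Delta/2$ from $q(t_0)+E$, with $E$ small. We construct the solution explicitly.

**(a) A recursion for the delays.** Take delays $d_n^\pm$, zero for $n<0$, with $|d_n^\pm|<\eta\Delta/6$. Prescribe the phases $\phi^\pm(t)=\phi(t-d_n^\pm)$ on $I_n$. Let $C_j(t)$ be the value of $w\gamma F_{s'(j)}-(w-1)F_{s(j)}$ at these phases, and put
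$$Y_j(t)=G_{\lambda_j}C_j(t)+E_je^{-(t-t_0)/\lambda_j}.$$
On $I_n$, the input of link $(n,\pm)$ is its unperturbed input delayed by $d_n^\pm$. Suppose that
$$Y_n^\pm(n\Delta+d_n^\pm)=q_n^\pm(n\Delta)\qquad(n\ge0).\tag{22}$$
Then $Y_n^\pm(t)=q_n^\pm(t-d_n^\pm)$ throughout $I_n$. If $Y$ is also uniformly close to $q$, the phases read from $Y$ are the prescribed ones, and $Y$ solves (12).

Put $\lambda=20\Delta$, $\mu=e^{-1/20}$ and $x_n^\pm=e^{d_n^\pm/\lambda}-1$. Using the positive and negative parts of the slopes on cell $-k$, define
$$A_k=w\gamma(u_0')_+-(w-1)(\chi')_+,\qquad B_k=(w-1)(\chi')_--w\gamma(u_0')_-.$$
Integration by parts gives $G_\lambda C(t)=C(t)-\int_{-\infty}^te^{-(t-t')/\lambda}\,dC(t')$. For link $(n,+)$ at time $n\Delta+d_n^+$, the crossing of cell $n-k$ contributes to this integral a fixed positive multiple of
$$\mu^k\,\frac{A_k(1+x_{n-k}^+)+B_k(1+x_{n-k}^-)}{1+x_n^+}.$$
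The link $(n,-)$ is symmetric. Thus (22) is exactly the linear recursion
$$x_n^\pm=\sum_{k\ge1}\big(a_kx_{n-k}^\pm+b_kx_{n-k}^\mp\big)+O(\|E\|\mu^n),\tag{23}$$
whose forcing term does not depend on the delays. Here $a_k=\mu^kA_k/\Sigma$, $b_k=\mu^kB_k/\Sigma$ and $\Sigma=\sum_k\mu^k(A_k+B_k)$.

For $k\le\Lambda/\Delta$ we have $A_k=w\gamma\sigma$. In this range, $B_k=(\frac23+o(1))(w-1)$ for $k=2,3,4$, and $B_k=0$ otherwise. For all $k$, $|A_k|,|B_k|\le3w$. Therefore
$$19w\le\Sigma\le22w,\qquad\sum_{k>\Lambda/\Delta}k\,(|a_k|+|b_k|)=O(1/H).$$

**(b) The difference of the two delays.** The sequence $x_n^+-x_n^-$ obeys a recursion with kernel $a_k-b_k$. Since $\varepsilon/40\le b_2\le a_2$,
$$\sum_k|a_k-b_k|\le1-2b_2+O(1/H)<1.$$
Hence $\sum_n|x_n^+-x_n^-|=O(\|E\|)$.

**(c) Their sum.** Let $J_n=(x_n^++x_n^-)-(x_{n-1}^++x_{n-1}^-)$ and $r_k=\sum_{l>k}(a_l+b_l)$, so that $r_0=1$. By (23), $\sum_{k\ge0}r_kJ_{n-k}=O(\|E\|\mu^n)$. Subtracting $\mu$ times the equation for $n-1$ gives
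$$J_n+\sum_{k\ge1}(r_k-\mu r_{k-1})J_{n-k}=O(\|E\|\mu^n).$$
Write $a_l+b_l=w\gamma\sigma\mu^l/\Sigma+c_l$. The geometric part cancels in $r_k-\mu r_{k-1}$, so
$$\sum_{k\ge1}|r_k-\mu r_{k-1}|\le\sum_ll\,|c_l|\le\frac{9\cdot0.7}{19}+o(1)<1.$$
Hence $\sum_n|J_n|=O(\|E\|)$.

The delays defined by (23) are therefore uniformly $O(\|E\|)$ and converge to a common limit $d$. The construction in (a) is valid for small $E$. It gives $\sup_t\|Y(t)-q(t)\|=O(\|E\|)$ and $Y(t)-q(t-d)\to0$. ∎

### A.6 Proof of Lemma 6

Constants here do not depend on $\zeta$. Put $V=\operatorname{val}Q$. For all links, let $X$ solve
$$\lambda_j\dot X_j=w\gamma V_{s'(j)}-(w-1)V_{s(j)}-X_j,\qquad X(0)=\widehat{q(0)}.$$
For a triple $i$ with link $j$, the function $D=Q_i-X_j-r_{o,j}-W_i$ starts at zero and satisfies $\lambda_j\dot D=\omega_i-W_i-D$. Thus $|Q_i-X_j-r_{o,j}|\le3\zeta$, and $\|V-f(X)\|\le3\zeta$.

**(a) Eliminating the fast links.** The fast coordinates of $X$ equal $w\gamma\bar V_{s'}-(w-1)\bar V_s$, where
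$$\zeta\dot{\bar V}=V-\bar V,\qquad\bar V(0)=F(q(0)).$$
Let $Y$ consist of the other coordinates, and put $E=\bar V-F(Y)$. Work up to the first time that $Y$ leaves $\mathcal U$ or $\|E\|$ reaches $1$. The vector $X-\hat Y$ vanishes except on the fast links, where it equals $w\gamma E_{s'}-(w-1)E_s$. Hence
$$\|V-F(Y)\|\le2w\|E\|+C\zeta.$$
At a state with $E_s=\|E\|$, we also have
$$V_s-\bar V_s\le\big(\max\{0,1-w/H\}-1\big)\|E\|+C\zeta\le-\|E\|/H+C\zeta.$$
The symmetric bound holds when $E_s=-\|E\|$. Since $\dot Y$ is bounded and $F$ is nonexpansive,
$$\zeta\,\tfrac d{dt}\|E\|\le-\|E\|/H+C\zeta$$
almost everywhere. So $\|E\|=O(\zeta)$ and $V=F(Y)+O(\zeta)$. Consequently $Y$ solves (12) with a perturbation of size $O(\zeta)$.

**(b) Staying near the cycle.** By Lemma 5 and compactness, for any small $r$ there is $T_r$ with the following property. Solutions of (12) that start within $r$ of $\Gamma$ stay well inside $\mathcal U$ and are within $r/2$ of $\Gamma$ at time $T_r$.

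For small $\zeta$, Gronwall's inequality on successive intervals of length $T_r$ shows that $Y$ is within $r$ of $\Gamma$ at each endpoint and never leaves $\mathcal U$. The stopping time in (a) is thus never reached, and $Q$ stays bounded.

If $r$ and $\zeta$ are small, then after each endpoint $Y$ closely follows a translate of $q$ for a full period. Since $\chi$ has oscillation greater than $2\Delta$, the value of the state with signal $v_0^+$ oscillates by at least $\Delta$ during each such period. ∎
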